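# SHORT PROOFS FOR TWO POLYNOMIAL CASES OF THE REVERSE SHORTEST PATH PROBLEM ON TREES UNDER THE HAMMING DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the reverse shortest path problem on a rooted tree with $n$ nodes, each modified arc incurs a fixed nonnegative penalty, and every destination must be brought within a prescribed distance of the root at least total penalty. The problem is NP-hard. Tayyebi and Aman used network flow algorithms to show that it is strongly polynomial when the arc lengths are uniform, and also when the new lengths may be negative. We prove both results directly, each by a one-line recurrence, with running times $O(n^2)$ and $O(n)$. For uniform lengths and uniform penalties, a counting argument gives an explicit optimal solution in $O(n)$ time. No result on flows or linear programming is used. As a separate supplement, we lower the time for uniform lengths to $O(n\log n)$.

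**Keywords:** Reverse shortest path problem, Hamming distance, Trees, Dynamic programming.

**MSC:** 90C27, 90C39, 05C85.

## 1. INTRODUCTION

Let $T(V,A)$ be a tree with $n\ge2$ nodes and height $h$, directed away from an origin $s$. For $v\ne s$, the arc entering $v$ is denoted by $e_v$. It has a length $c_v\ge0$ and a penalty $w_v\ge0$. Each node $t$ of a set $D\subseteq V\setminus\{s\}$ of $k$ destinations has a prescribed distance $d_t\ge0$. With $P_t$ denoting the arc set of the path from $s$ to $t$, the reverse shortest path problem on trees under the weighted sum-type Hamming distance is

$$
\begin{aligned}
\min\quad & \sum_{e_v\in A:\ \hat c_v\ne c_v} w_v\\
\text{s.t.}\quad & \sum_{e_v\in P_t}\hat c_v\le d_t \quad \forall t\in D,\\
& 0\le \hat c_v\le c_v \quad \forall e_v\in A.
\end{aligned}\tag{1}
$$

Zhang, Zhang and Qi [9] showed that this problem is NP-hard even on a path. For unit penalties, Zhang et al. gave greedy algorithms on chains and special star-trees [7], and a dynamic program on rooted trees whose worst case is exponential [8]. For the related problem of lengthening root–leaf paths at unit costs, a polynomial dynamic program indexed by the budget is given in [10].

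Tayyebi and Aman [5] proved that (1) is strongly polynomial for uniform lengths. They order the constraints to obtain a matrix with consecutive ones and take differences of rows to obtain a minimum cost flow problem. Flow integrality and the enhanced capacity scaling algorithm [1] then yield the bound $O(n^2\log k+nk\log^2k)$. When the penalties are uniform too, they obtain $O(nk)$ by a greedy algorithm. When the restrictions $\hat c_v\ge0$ are dropped, they obtain $O(n)$ through a minimum cut problem and a maximum flow result of Vygen [6]. We prove all three results in the following form.

**Theorem 1.1.** *For a tree with a single origin at its root and nonnegative penalties, the problem (1) can be solved*

*(a) in $O(nh)$ time, hence in $O(n^2)$ time, if all lengths are equal;*

*(b) in $O(n)$ time if all lengths are equal and all penalties are equal;*

*(c) in $O(n)$ time, for arbitrary real lengths and prescribed distances, if the restrictions $\hat c_v\ge0$ are dropped.*

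Time is measured in arithmetic operations and comparisons. Part (a) rests on one observation: once the distance from $s$ to a node is fixed, the branches below that node are independent, and for uniform lengths only $h+1$ distances need to be considered. This replaces both the flow formulation and the algorithm needed to solve it.

Dynamic programming of this kind is standard, and we do not claim it as a new technique. Pseudo-polynomial versions are used, for example, to partition delay requirements along paths and multicast trees [3, 4]. Our point is that it gives a much shorter proof here, with a better bound. The restatements of the problems in terms of arc sets follow [5], as does the idea of preferring arcs near the origin in (b). Everything we use is proved below.

We write $T_v$ for the subtree rooted at $v$, $\operatorname{ch}(v)$ for the set of children of $v$, $P_{vt}$ for the arc set of the path from $v$ to $t\in T_v$, and $w(S)$ for the total penalty of $S\subseteq A$. We put $d_v=\infty$ for $v\notin D$. An empty sum is $0$, and a minimum over the empty set is $\infty$.

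Sections 2, 3 and 4 prove (a), (b) and (c), respectively. Section 5, which is not needed for Theorem 1.1, gives the $O(n\log n)$ algorithm. Section 6 concludes.

## 2. THE PROBLEM WITH UNIFORM LENGTHS

If the common length is $0$, nothing needs to be modified. Otherwise we scale it to $1$. Lowering an already modified length to $0$ costs nothing more and preserves feasibility. Hence it is enough to choose the set $S$ of arcs that receive length $0$:

$$
\min\{\,w(S):\ S\subseteq A,\ \ |P_t\setminus S|\le d_t\ \ \forall t\in V\,\}.\tag{2}
$$

For a node $v$ and an integer $x\ge0$, let $F(v,x)$ be the least penalty of a set $S$ of arcs of $T_v$ such that

$$
x+|P_{vt}\setminus S|\le d_t\qquad\forall t\in T_v .
$$

Thus $x$ stands for the distance from $s$ to $v$. The optimal value of (2) is $F(s,0)$, which is finite because $S=A$ is feasible.

**Lemma 2.1.** *If $x>d_v$, then $F(v,x)=\infty$. Otherwise,*

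$$
F(v,x)=\sum_{u\in\operatorname{ch}(v)}\min\{F(u,x+1),\ w_u+F(u,x)\}.\tag{3}
$$

*Proof.* The constraint for $t=v$ reads $x\le d_v$. Any other node of $T_v$ lies in $T_u$ for exactly one child $u$, and its constraint involves only $e_u$ and the arcs of $T_u$. These arc sets are disjoint for different children, so each is optimized separately. If $e_u\notin S$, the constraints in $T_u$ are those defining $F(u,x+1)$. If $e_u\in S$, we pay $w_u$, and the constraints are those defining $F(u,x)$. □

> **Algorithm 1: Unit lengths**
>
> 1. Visiting children before parents, compute $F(v,x)$ for $0\le x\le|P_v|$ by Lemma 2.1.
> 2. Set $S=\emptyset$ and $x_s=0$, and visit the arcs $e_u=(v,u)$ from the origin downwards. If $F(u,x_v+1)\le w_u+F(u,x_v)$, set $x_u=x_v+1$. Otherwise, add $e_u$ to $S$ and set $x_u=x_v$.
>
> **Output:** $S$.

**Theorem 2.2.** *Algorithm 1 solves the problem (2) in $O(nh)$ time.*

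*Proof.* Since $|P_u|=|P_v|+1$ for a child $u$ of $v$, the entries required by (3) are available when needed. Each arc contributes one term to at most $h$ sums, so Step 1 takes $O(nh)$ time. Step 2 takes $O(n)$ time. Starting from $F(s,0)$, it follows a minimizing alternative in every term of (3), so it returns a feasible set of penalty $F(s,0)$. □

This proves Theorem 1.1(a).

**Example 2.3.** Let $s$ have one child $a$, whose children are two leaves $t_1,t_2$ with prescribed distance $1$. Let $w_a=5$ and $w_{t_1}=w_{t_2}=3$. Then $F(a,0)=0$, $F(a,1)=3+3$, and $F(s,0)=\min\{6,\,5+0\}=5$. Only $e_a$ is modified.

## 3. THE PROBLEM WITH UNIFORM PENALTIES AND UNIFORM LENGTHS

When the penalties are equal, it suffices to minimize $|S|$ in (2). For $t\in D$, put $r_t=\max\{0,\lceil |P_t|-d_t\rceil\}$, so that $r_t\le|P_t|$. A set is feasible exactly when it contains at least $r_t$ arcs of each $P_t$. Counting along paths from the origin, define

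$$
S^*=\bigcup_{t\in D}\{\text{the first } r_t \text{ arcs of } P_t\}.
$$

**Lemma 3.1.** *$S^*$ is a feasible set of minimum cardinality for (2).*

*Proof.* Feasibility is immediate. Let $S$ be any feasible set, and map each $e_v\in S$ to the arc in position $|S\cap P_v|$ on $P_v$. For $1\le j\le r_t$, the $j$th arc of $S$ along $P_t$ exists and is mapped to the $j$th arc of $P_t$. The image of $S$ therefore contains $S^*$, and so $|S|\ge|S^*|$. □

**Theorem 3.2.** *With equal penalties, the problem (2) can be solved in $O(n)$ time.*

*Proof.* Let $R_v=\max_{t\in T_v}(|P_t|-d_t)$. One pass from the leaves computes all these numbers, since $R_v$ is the largest of $|P_v|-d_v$ and the values $R_u$ for $u\in\operatorname{ch}(v)$. The arc $e_v$ is in position $|P_v|$ on each path $P_t$ with $t\in T_v$. Hence $e_v\in S^*$ if and only if $|P_v|-1<R_v$. □

This proves Theorem 1.1(b).

**Remark 3.3.** The lemma also proves the correctness of Algorithm 1 of [5]. When that algorithm reaches the $j$th arc of $P_t$, its counter for $t$ equals $|P_t|-d_t-(j-1)$. It accepts an arc exactly when one of these counters is positive, so its output is $S^*$.

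## 4. THE PROBLEM WITHOUT NONNEGATIVITY RESTRICTIONS

In this section the lengths and prescribed distances are arbitrary reals, and the restrictions $\hat c_v\ge0$ are removed from (1). Call a destination $t$ *violated* if its excess $\sum_{e_v\in P_t}c_v-d_t$ is positive. We may assume that one exists. Let $M$ be the largest excess.

The modified arcs of any feasible solution meet $P_t$ for every violated $t$. Conversely, if a set $S$ meets all these paths, then shortening each arc of $S$ by $M$ gives a feasible solution of penalty $w(S)$. So we need a cheapest set meeting all these paths.

Let $G(v)$ be the least penalty of a set of arcs of $T_v$ that meets $P_{vt}$ for every violated $t\in T_v$.

**Lemma 4.1.** *If $v$ is violated, then $G(v)=\infty$. Otherwise,*

$$
G(v)=\sum_{u\in\operatorname{ch}(v)}\min\{G(u),\ w_u\}.\tag{4}
$$

*Proof.* No set meets the empty path $P_{vv}$, which gives the first claim. Otherwise, the branches at $v$ are again independent. Choosing $e_u$ costs $w_u$ and meets every path from $v$ into $T_u$. If $e_u$ is not chosen, what remains in that branch is the problem defining $G(u)$. □

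**Theorem 4.2.** *Without nonnegativity restrictions, the problem (1) can be solved in $O(n)$ time.*

*Proof.* One pass from the origin finds the excesses, and one pass from the leaves evaluates $G$. The value $G(s)$ is finite because $s\notin D$. Now descend from $s$. For each child $u$ of a node reached, select $e_u$ if $w_u<G(u)$, and otherwise continue at $u$. By (4), the selected arcs form a set attaining $G(s)$, and we shorten them by $M$. Each pass takes constant time per arc. □

This completes the proof of Theorem 1.1.

## 5. A FASTER ALGORITHM FOR UNIFORM LENGTHS

On deep trees, (3) can be evaluated faster by storing the increments of $F(v,\cdot)$ instead of its values. Representing a convex cost by its slopes is familiar from series-parallel networks [2], and the rank-by-rank merging of heaps used below is programming contest folklore.

Replace every $d_v$ by the largest integer not exceeding $\min\{d_v,|P_v|\}$. This does not change the problem (2). Put $m_v=\min_{t\in T_v}d_t$. Then $m_s=0$, and $F(v,x)=\infty$ for $x>m_v$.

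A *bundle* is a nonempty arc set with at most one arc on any directed path. Its weight is its total penalty. For a family $L$ of disjoint bundles and an integer $q\ge0$, let $\rho_q(L)$ be the weight that remains after deleting the $q$ heaviest bundles, or all bundles if there are fewer. Put $\rho_{-1}(L)=\infty$.

> **Algorithm 2: Unit lengths, using bundles**
>
> Visit children before parents. At a node $v$, start with $L_v=\emptyset$ and do the following for each child $u$.
>
> 1. Add the bundle $\{e_u\}$ to $L_u$.
> 2. Discard the $m_u-m_v$ heaviest bundles of $L_u$, or all of them if there are fewer.
> 3. Merge $L_u$ into $L_v$: for each $i$ up to the size of the smaller family, unite the $i$th heaviest bundles of the two families. Keep the unmatched bundles.
>
> **Output:** the union of the bundles of $L_s$.

**Lemma 5.1.** *When $v$ has just been processed, $L_v$ is a family of disjoint bundles in $T_v$. If $S_v$ is their union, then*

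$$
|P_{vt}\setminus S_v|\le d_t-m_v\quad(t\in T_v),\qquad
F(v,x)=\rho_{m_v-x}(L_v)\quad(0\le x\le m_v).
$$

*Proof.* We use induction from the leaves, where the claims are clear. Step 3 unites bundles from different branches at $v$, so it produces disjoint bundles.

The inequality is trivial for $t=v$, so let $t\in T_u$ for a child $u$. After Step 1, at most $d_t-m_u$ arcs of $P_{vt}$ lie outside the bundles. Step 2 increases this number by at most $m_u-m_v$, and Step 3 does not change it.

For the equality, put $q=m_u-x$. Let $L$, $L'$ and $L''$ be the family $L_u$ before Step 1, after Step 1 and after Step 2. By induction, the term of $u$ in (3) is

$$
\min\{\rho_{q-1}(L),\ w_u+\rho_q(L)\}=\rho_q(L')=\rho_{m_v-x}(L'').
$$

The first equality holds because $\{e_u\}$ is either among the deleted bundles or not. Finally, Step 3 adds two nonincreasing sequences of weights, padded with zeros, term by term. Their sum is nonincreasing, so the values of $\rho_{m_v-x}$ add. As $x\le m_v\le d_v$, the claim follows from (3). □

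**Theorem 5.2.** *Algorithm 2 solves the problem (2) in $O(n\log n)$ time.*

*Proof.* Since $m_s=0$, Lemma 5.1 shows that the output is feasible and has penalty $\rho_0(L_s)=F(s,0)$.

The initial rounding takes $O(\log n)$ comparisons per node by binary search. Store each bundle as a linked list together with its weight, and each family as a binary heap. If the smaller family in Step 3 has $p$ bundles, extract the $p$ heaviest from each heap and insert the $p$ unions into the heap that was larger. Each creation, discard or union of bundles then costs $O(\log n)$. Step 1 creates $n-1$ bundles in total, and each discard or union lowers the number of bundles by one. So there are $O(n)$ such operations. □

## 6. CONCLUSION

The two strongly polynomial cases identified in [5] follow from the independence of the branches at a node, expressed by the recurrences (3) and (4). For uniform lengths and uniform penalties, a single counting map proves optimality. These arguments need no auxiliary network or external algorithm, and they match or improve each bound of [5]. All of them use the single origin, and they do not address several origins or general networks.
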